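\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\grid}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{Distributed Robust PCA to Global Near-Optimality\\ in Logarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the factorized robust PCA objective for an $m\times n$ matrix whose columns are held by several clients. The consensus algorithm DCF-PCA approaches a stationary point of this objective at a sublinear rate, provided that its iterates stay bounded. We give a randomized protocol that, for every matrix, returns a factor of the prescribed width $r$ whose objective value is within a factor $1+\eps$ of the \emph{global} minimum. It uses $O(r\log(mn\kappa/\eps))$ rounds with messages of the size used by DCF-PCA, where $\kappa$ measures the scale of the data. It also uses a constant number of rounds with messages of size polynomial in $r$, $1/\eps$ and $\log(mn\kappa)$. One step at the server is an exhaustive search. A polynomial-time variant reaches $\eps$-stationarity with the same communication, where the guarantee for gradient methods is $O(1/\eps)$ rounds. We also prove that global optimization needs a number of bits polynomial in $1/\eps$, even when $m=2$.
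\end{abstract}

\section{Introduction}

Robust principal component analysis (RPCA) splits a matrix $M\in\R^{m\times n}$ into a low-rank part and a sparse part, so that a few gross errors do not spoil the principal components \cite{candes}. When the columns of $M$ are stored on different clients, the factorized formulation of Feng et al.\ \cite{feng} is convenient, because the clients only need to agree on the left factor:
\begin{equation}\label{eq:problem}
\min_{U\in\R^{m\times r},\,V\in\R^{n\times r},\,S}\ \frac12\|UV^T+S-M\|_F^2+\frac\rho2\big(\|U\|_F^2+\|V\|_F^2\big)+\lambda\|S\|_1 .
\end{equation}
Let $g(U)$ be the minimum over $V$ and $S$, and let $g^*=\min g$.

Chu \cite{chu} proposed the algorithm DCF-PCA for \eqref{eq:problem}. It exchanges one $m\times r$ matrix with each client per round. The main theorem of \cite{chu} assumes bounded iterates. For a fixed number of local steps, it bounds the average of $\|\nabla g\|_F^2$ over $T$ rounds by $O(T^{-1/2})$, which tuning the step size improves to $O(T^{-2/3})$. It gives no bound on $g(U)-g^*$, and $U=0$ is stationary for every $M$. Other known guarantees fall into three groups.

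\begin{itemize}
\item \emph{Stationarity.} Gradient descent and drift-corrected local methods \cite{scaffold} give the rate $O(1/T)$. This is optimal for general smooth functions in high dimension that are accessed through their derivatives \cite{carmon}.

\item \emph{Global results under extra conditions.} Nonconvex methods converge linearly when $M$ is an incoherent low-rank matrix plus a sufficiently sparse one \cite{altproj,yi}. The distributed method of Mardani et al.\ \cite{mardani} reaches the optimum if its iterates converge and the final residual passes a spectral norm test.

\item \emph{Approximation for arbitrary data.} For ordinary PCA, Boutsidis et al.\ \cite{bwz} obtain a $(1+\eps)$-approximation with $O(mr)+\mathrm{poly}(r/\eps)$ words per client. For the entrywise $\ell_1$ loss, the distributed protocols of Song et al.\ \cite{swz17} and Jiang et al.\ \cite{jiang} lose a factor polynomial in $r$ and logarithms. The approximation scheme of Ban et al.\ \cite{ban} is centralized. For the Huber loss, which underlies \eqref{eq:problem}, column selection gives distortion $O(r)$ with rank $O(r\log n)$ \cite{wy23,bmv}.
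\end{itemize}

In this paper we obtain a guarantee of the kind in \cite{bwz} for the robust objective \eqref{eq:problem}. Our protocol reaches $g(U)\le(1+\eps)g^*$ with no assumption on the data, the partition or the iterates, and the number of rounds is logarithmic in $1/\eps$. A polynomial-time variant reduces the number of rounds for stationarity from $O(1/\eps)$ to the same logarithmic bound. The only part of the communication that is polynomial in $1/\eps$ depends polylogarithmically on $m$ and $n$. To our knowledge, neither communication bound was known. Section~\ref{sec:algo} describes the protocol, Section~\ref{sec:theory} states the guarantees, and the appendices contain the proofs.

\section{Distributed Robust Principal Component Analysis}\label{sec:algo}

\subsection{Problem Definition}

Each column $M_j$ of $M$ belongs to one of $E$ clients, which communicate with a server. The parameters $\rho,\lambda>0$, $1\le r\le\min(m,n)$ and $\eps\in(0,1)$ are arbitrary. From now on $\|\cdot\|$ is the Euclidean or Frobenius norm, and $u_i,v_j$ are the rows of $U,V$.

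Let $H$ be the Huber loss with threshold $\lambda$, summed over entries (Appendix~\ref{app:huber}). Eliminating $S$ from \eqref{eq:problem} gives
\[
\LL(U,V)=H(M-UV^T)+\frac\rho2\big(\|U\|^2+\|V\|^2\big),\qquad g(U)=\min_V\LL(U,V).
\]
The server must output $U$. Once $U$ is broadcast, each client finds its own parts of $V$ and $S$ by a convex problem. Put
\[
\kappa=2+H(M)/\rho^2,\qquad \Lambda=\log(2mn\kappa/\eps).
\]

\textbf{Limited communication.} In a \emph{standard round}, each client receives and sends $O(mr)$ numbers, as in DCF-PCA. In a \emph{sketch round}, each client receives and sends at most
\[
P=(r\Lambda/\eps)^{O(1)}
\]
numbers. As in \cite{chu}, we count real numbers and solve the inner convex problems exactly. They are convex quadratic programs, and we count each as a polynomial-time step.

\textbf{Normalization.} In the protocol and the lemmas we assume
\begin{equation}\label{eq:normal}
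\rho=1,\qquad 1/5\le g^*\le g(0)=H(M)\le\kappa .
\end{equation}
Appendix~\ref{app:normal} shows that this loses nothing. The theorems are stated for general $\rho$.

\subsection{Distributed RPCA via Sampled Factorization}

The server optimizes over a small weighted submatrix of $M$, which we call a \emph{kernel}. It turns its solution into a short \emph{code} that determines a full factor $U$, and only then computes that factor with the clients. Algorithm~\ref{alg} has a global mode and a local mode. Its parameters are
\[
K=\lceil 32000/\eps\rceil,\quad \eta=c\eps,\quad N_0=\Theta(r^5\Lambda^3\eta^{-8}),\quad N=\Theta((r\Lambda)^{22}\eta^{-10}),\quad N_1=\Theta((r\Lambda)^{41}\eta^{-12}),
\]
where $c>0$ is a small absolute constant. The constant $C_0$ comes from Lemma~\ref{lem:lift}.

\begin{algorithm}[tb]
\caption{Distributed RPCA via sampled factorization}\label{alg}
\textbf{Input:} the distributed matrix $M$; in local mode, also a start $U^{(0)}$ held by the server.
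\begin{algorithmic}
\State Compute the coarse fit and the scores.
\If{global mode}
\State Draw one kernel and find $V\in\grid^N$ minimizing $\hat G(V)$ by exhaustive search.
\State Encode $V$ as $\theta$, decode $\theta$, and \Return the result.
\Else
\State Compute $g_0=g(U^{(0)})$. If $g_0\ge g(0)$, \Return $0$.
\State Draw $K$ independent kernels $(I_t,J_t)$, $0\le t<K$. Also collect $M$ on $I_t\times J_{t-1}$ for $t\ge1$.
\For{$t=0$ to $K-1$ (at the server, without communication)}
\State $V^{(t)}\gets\arg\min_V\hat\LL_t(U^{(t)}_{I_t},V)$.
\State If $\hat G_t(V^{(t)})\le g_0/(1+C_0\eta)^2$, encode $V^{(t)}$ as $\theta$ and let $U^{(t+1)}=U_\theta$, stored as $\theta$.
\State Otherwise let $U^{(t+1)}=U^{(0)}$.
\EndFor
\State Pick $t\in\{0,\dots,K-1\}$ uniformly and \Return $U^{(t)}$, decoding it if it is stored as a code.
\EndIf
\end{algorithmic}
\end{algorithm}

\textbf{Coarse fit.} Initially all columns are active and $\gamma=1$. In a phase with $n'$ active columns, the server draws $16r$ of them uniformly with replacement and broadcasts them. Each client fits its active columns from the span of the sample, minimizing $H$. If at least half of all active columns have error at most $\gamma/n'$, those columns retire with their fits and $\gamma$ is halved. Otherwise $\gamma$ is doubled. If columns remain after $T_0=\lceil\log_2(10^6r^2n^2\kappa)\rceil$ phases, the protocol returns $0$.

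The broadcast columns form a matrix $A\in\R^{m\times k}$ with $k=O(r\Lambda)$. We obtain
\[
M_j=Ax_j+R_j ,
\]
where the owner of column $j$ knows $x_j$ and the residual $R_j$. Lemma~\ref{lem:scores} below assigns scores $\sigma_j$ to the vectors $x_j$ and scores $\tau_i$ to the rows of $A$.

\textbf{Kernel.} Draw columns $J=(j_1,\dots,j_N)$ independently from the distribution $q$, with weights $z_b$:
\[
q_j=\frac13\Big(\frac{\sigma_j}{\sum_l\sigma_l}+\frac{H(R_j)}{H(R)}+\frac1n\Big),\qquad z_b=\frac1{Nq_{j_b}}\in\Big[\frac1N,\frac{3n}N\Big].
\]
Put $\omega_i=\sum_bz_bH(R_{ij_b})$. Given $J$, draw rows $I=(i_1,\dots,i_{N_1})$ independently from $p$, with weights $w_a$:
\[
p_i=\frac12\Big(\frac{\tau_i}{\sum_l\tau_l}+\frac{\omega_i}{\sum_l\omega_l}\Big),\qquad w_a=\frac1{N_1p_{i_a}} .
\]
A component with denominator zero is replaced by the uniform distribution. With $\|U\|_w^2=\sum_aw_a\|u_a\|^2$ and $\|V\|_z^2=\sum_bz_b\|v_b\|^2$, the kernel objective is
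\begin{equation}\label{eq:kernel}
\hat\LL(U,V)=\sum_{a,b}w_az_bH(M_{i_aj_b}-u_a\cdot v_b)+\frac12\|U\|_w^2+\frac12\|V\|_z^2,\qquad \hat G(V)=\min_U\hat\LL(U,V).
\end{equation}

\textbf{Encoding.} Let $\grid$ be the set of $v\in\R^r$ with $\|v\|\le2\sqrt{\kappa N}$ whose coordinates are integer multiples of $\eta/\sqrt{3nr}$. A code $\theta$ is a list of $N_0$ triples $(j,y,v)$. In each triple $j\in[n]$, $v\in\grid$, and $y$ is an integer power of $1+\eta^2$ in $[1/(NN_0),12n/N_0]$. The code determines the factor
\begin{equation}\label{eq:code}
U_\theta=\arg\min_{U\in\R^{m\times r}}\ \frac12\|U\|^2+\sum_{(j,y,v)\in\theta}y\,H(M_j-Uv).
\end{equation}
Row $i$ of $U_\theta$ depends only on $\theta$ and on the entries $M_{ij}$ in the listed columns. This is why the server can compute the rows $U^{(t)}_{I_t}$ in local mode.

Suppose that $\hat G(V)\le2\kappa$. Then every row of $V$ has norm at most $2\sqrt{\kappa N}$, and the server encodes $V$ as follows.
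\begin{enumerate}
\item Round all coordinates toward zero to obtain $\tilde V\in\grid^N$. This gives $\|\tilde V-V\|_z\le\eta$.
\item Apply Lemma~\ref{lem:scores}(i) to the family with $\lceil Nz_b\rceil$ copies of each $\tilde v_b$. Let $s_b$ be the total score of the copies of $\tilde v_b$, and put $\pi_b=\frac12(s_b/\sum_ls_l+1/N)$.
\item Draw $N_0$ indices $b$ independently from $\pi$. For each draw record $(j_b,y,\tilde v_b)$, where $y$ is $z_b/(N_0\pi_b)$ rounded up to a power of $1+\eta^2$.
\end{enumerate}

\textbf{Decoding.} Problem \eqref{eq:code} separates into $m$ strongly convex problems in $\R^r$. The server broadcasts $\theta$ and runs a cutting-plane method on all of them in parallel. One standard round answers one query for each problem.

\textbf{Origin of the ingredients.} Reducing both dimensions and then lifting the solution is the strategy of \cite{bwz} for the squared loss. The coarse fit adapts the column selection of \cite{chierichetti,swz19}. Sensitivity sampling is due to \cite{ls,fl}, and our bounds on sensitivities, by peeling layers of a low-dimensional fit, follow Varadarajan and Xiao \cite{vx}. The encoding is a regularized Huber version of weak coresets for regression \cite{cd,mmwy,wy24}, from which we take the idea of estimating differences of costs. The union bound over codes is a sample compression argument \cite{lw}, and searching over a sketch of one factor appears in \cite{ban}.

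\section{Theoretical Analysis}\label{sec:theory}

\subsection{Preliminaries}

\begin{definition}[Admissible function]
A function $\varphi:\R^k\to[0,\infty)$ is admissible if $\sqrt\varphi$ is subadditive and $\varphi(tx)\le\varphi(x)$ whenever $|t|\le1$.
\end{definition}

\begin{definition}[Weighted problem]
A weighted problem is an objective $\LL$ of the form \eqref{eq:kernel}, with any data $X_{ab}$ in place of $M_{i_aj_b}$ and any positive weights. We write $g(U)=\min_V\LL(U,V)$, with minimizer $V(U)$, and $G(V)=\min_U\LL(U,V)$. The matrix $\Gamma(U,V)$ has rows
\[
u_a-\sum_bz_bH'(X_{ab}-u_a\cdot v_b)\,v_b .
\]
\end{definition}

The original problem has unit weights. There $\nabla g(U)=\Gamma(U,V(U))$ by Danskin's theorem, since $V(U)$ is unique and locally bounded.

\subsection{Convergence Analysis}

We state six lemmas, which are proved in Appendix~\ref{app:lemmas}. The first takes the place of the boundedness assumption in \cite{chu}.

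\begin{lemma}\label{lem:basic}
Consider a weighted problem and let $F=\LL(U,V)$.
\begin{enumerate}
\item[(i)] If $\|V'-V\|_z\le d\le1$, then $\LL(U,V')\le F+3d(F+1)$. Hence $G(V')\le G(V)+3d(G(V)+1)$. The same statements hold for perturbations of $U$, with $g$ in place of $G$.
\item[(ii)] $\|\Gamma(U,V)\|_w^2\le2(1+\|V\|_z^2)(F-G(V))$.
\item[(iii)] $\|\Gamma(U,V)-\Gamma(U,V(U))\|_w^2\le8F(F-g(U))$.
\item[(iv)] $\|\Gamma(U,V)\|_w^2\le(4+16F)\big(F-G(V(U))\big)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:coarse}
The coarse fit uses $O(\Lambda)$ standard rounds. With probability at least $0.98$, all columns retire and $H(R)\le\alpha g^*$, where $\alpha=10^6r^2T_0$.
\end{lemma}

\begin{lemma}\label{lem:scores}
For $x_1,\dots,x_n\in\R^k$, one can compute in polynomial time scores $\sigma_j>0$ such that $\varphi(x_j)\le\sigma_j\sum_l\varphi(x_l)$ for every $j$ and every admissible $\varphi$.
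\begin{enumerate}
\item[(i)] If one party holds all the vectors, then $\sum_j\sigma_j\le4k^2(1+\log n)$.
\item[(ii)] If the vectors are split among the clients, then $\sum_j\sigma_j=O(k^6\log^2(2kn))$. The clients learn their scores in $O(1)$ rounds with $O(k^2\log(2n))$ numbers per client.
\end{enumerate}
\end{lemma}

In the next two lemmas we fix a coarse fit that satisfies the conclusion of Lemma~\ref{lem:coarse}. The first says that any good solution of the kernel lifts to the full problem, however it was found.

\begin{lemma}\label{lem:lift}
There is an absolute constant $C_0\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] With probability at least $1-2\eta$, we have $\min_{V\in\grid^N}\hat G(V)\le(1+C_0\eta)g^*$.
\item[(ii)] Let $V$ depend on the kernel in any way, and encode it with fresh randomness if $\hat G(V)\le2\kappa$. With probability at least $1-4\eta$, either $\hat G(V)>2\kappa$ or $g(U_\theta)\le(1+C_0\eta)\hat G(V)$.
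\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:descent}
Fix $U\in\R^{m\times r}$ with $g(U)\le g_0$. Draw a kernel, and let $\hat V$ minimize $\hat\LL(U_I,\cdot)$. Then
\[
\Ex\min\{\hat G(\hat V),g_0\}\le g(U)-\frac{\|\nabla g(U)\|^2}{40(1+g_0)} .
\]
\end{lemma}

\begin{lemma}\label{lem:decode}
Decoding uses one sketch round and $O(r\Lambda)$ standard rounds, and returns $U$ with $g(U)\le(1+\eta)g(U_\theta)$. If $g(U_\theta)\le\kappa$, then also $\|\nabla g(U)-\nabla g(U_\theta)\|\le\eta$.
\end{lemma}

These lemmas give our main result.

\begin{theorem}\label{thm:main}
For every matrix $M$, every partition of its columns, and all $r,\rho,\lambda,\eps$, Algorithm~\ref{alg} uses $O(r\Lambda)$ standard rounds and $O(1)$ sketch rounds. With probability at least $0.9$, its output $U\in\R^{m\times r}$ satisfies the following.
\begin{enumerate}
\item[(a)] In global mode,
\[
g(U)\le(1+\eps)\,g^* .
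\]
The server examines $e^{O(P)}$ candidates, and all other steps take polynomial time.
\item[(b)] In local mode, from any start $U^{(0)}$, with $g_0=g(U^{(0)})$ and $\ell=\rho+g_0/\rho$,
\[
g(U)\le g_0\qquad\text{and}\qquad\|\nabla g(U)\|^2\le\eps\,\ell\,g_0 .
\]
The running time is polynomial in $m$, $n$, $1/\eps$ and $\log\kappa$.
\end{enumerate}
\end{theorem}

\emph{Proof Sketch.} Part (a) combines the two halves of Lemma~\ref{lem:lift}. For (b), Lemma~\ref{lem:descent} shows that a step on a fresh kernel achieves, in expectation and up to a constant, the decrease guaranteed for a gradient step on $g$. Lemma~\ref{lem:lift} transfers this decrease to the full problem. The server can thus take $K$ steps without communication, and it decodes only once. The full proof is in Appendix~\ref{app:main}.

\textbf{Remark.} If $g(U)\le g_0$, then $\LL(\cdot,V(U))$ is $2\ell$-smooth. Gradient descent on $g$ therefore guarantees a squared gradient norm of at most $4\ell(g_0-g^*)/T$ within $T$ rounds. When $g_0\ge2g^*$, this guarantee needs $T=\Theta(1/\eps)$ to match (b). The output in (a) is nearly stationary as well: Lemma~\ref{lem:basic}(ii) gives $\|\nabla g(U)\|^2\le8\eps(\rho+g^*/\rho)g^*$.

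If only standard rounds are allowed, we split the sketch rounds and obtain
\[
T=O\Big(r\Lambda+\frac{P}{mr}\Big).
\]
For accuracies with $P\le mr$, this is the linear rate $\eps\le2mn\kappa\,e^{-\Omega(T/r)}$, and in (a) it is a rate toward the global minimum. For example, fix $r$ and let $n,\kappa$ be polynomial in $m$. With the value of $P$ in Section~\ref{sec:complexity}, relative error $m^{-1/24}$ is reached in $O(\log m)$ standard rounds.

\medskip
The polynomial dependence of the communication on $1/\eps$ cannot be removed from (a).

\begin{theorem}\label{thm:lower}
Let $m=E=2$ and $r=1$. Suppose that a protocol achieves $g(U)\le(1+\eps)g^*$ with probability at least $2/3$ on every instance. Then it communicates $\Omega(\eps^{-1/2})$ bits on some instance with $n,\kappa\le\mathrm{poly}(1/\eps)$.
\end{theorem}

\emph{Proof Sketch.} Large columns contribute convex piecewise linear functions of the direction of $U$, and small columns contribute a concave function. Their sum can encode set disjointness. See Appendix~\ref{app:lower}.

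Lower bounds polynomial in $1/\eps$ are known for ordinary distributed PCA \cite{wz}. With two rows and partitioned columns, however, ordinary PCA needs only a $2\times2$ Gram matrix from each client. Theorem~\ref{thm:lower} is specific to the robust loss.

\subsection{Hyperparameter Analysis}\label{sec:hyper}

The parameters $\rho$ and $\lambda$ affect the communication only through $\log\kappa$, so both may be very small. This covers the entrywise $\ell_1$ loss. Let $L^\circ$ be a best $\ell_1$ approximation of $M$ of rank at most $r$. For $0<\delta\le\|M\|_1$, take $\lambda=\delta/(mn)$ and $\rho=\lambda\delta/(8\|M\|_1)$.

The nuclear norm of $L^\circ$ is at most $\|L^\circ\|_1\le2\|M\|_1$. A balanced factorization of $L^\circ$ thus gives $g^*\le\lambda(\|M-L^\circ\|_1+\delta/4)$. Since $|t|\le H(t)/\lambda+\lambda/2$, part (a) yields
\[
\|M-UV(U)^T\|_1\le(1+\eps)\|M-L^\circ\|_1+\delta,\qquad\text{with }\ \kappa\le2+64mn(\|M\|_1/\delta)^3 .
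\]

\subsection{Complexity Analysis}\label{sec:complexity}

\textbf{Computation cost.} Apart from the search in global mode, the protocol computes polynomially many spanners, convex regressions and cutting-plane steps. The search covers $|\grid|^N=e^{O(Nr\Lambda)}$ candidates, which is quasi-polynomial in $mn\kappa$ for fixed $r$ and $\eps$. Rank-one $\ell_1$ approximation is NP-hard for sign matrices, where the optimal value is an integer \cite{gv}. By Section~\ref{sec:hyper}, part (a) therefore cannot have the running time of part (b) unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\textbf{Communication cost.} The normalizing sums in $q$ are sums of client totals. To sample from $q$, the server picks a client according to its total mass, and that client picks a column and reports its probability. The server knows the scores $\tau_i$. To sample a row in proportion to $\omega_i$, it picks $b$ in proportion to $z_bH(R_{j_b})$, and the owner of column $j_b$ picks $i$ in proportion to $H(R_{ij_b})$. The owners then send $M$ and $R$ on $I\times J$, from which the server computes $w$.

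All draws, for all kernels, run in parallel. Together with Lemma~\ref{lem:scores}(ii) and the broadcast of $\theta$, this takes $O(1)$ sketch rounds with
\[
P=O(KNN_1)=O\big((r\Lambda)^{63}\eps^{-23}\big).
\]
We have not optimized the exponents. By Lemmas~\ref{lem:coarse} and~\ref{lem:decode}, each client exchanges $O(mr^2\Lambda+P)$ numbers in total, whatever the number of clients.

\section{Conclusions}

The objective of DCF-PCA can be minimized globally to relative error $\eps$, on arbitrary data, in a number of rounds logarithmic in $1/\eps$. Stationarity can be reached with the same communication in polynomial time.

These results concern a new protocol and do not show that DCF-PCA itself converges globally. They are asymptotic, since the polynomial $P$ is too large for practical use. They control the objective \eqref{eq:problem} and do not assert recovery of a planted matrix. The protocol also reveals $O(r\Lambda)$ columns and the sampled entries, whereas DCF-PCA transmits no raw data. We leave open whether this disclosure can be avoided, and whether the factor $r$ in the number of rounds is necessary.

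\appendix

\section{Omitted Preliminaries}

\subsection{Results from the Literature}

\textbf{Barycentric spanners \cite{ak}.} Every finite nonempty family in $\R^k$ has a nonempty subfamily of at most $k$ vectors, called a spanner, that expresses each member as a linear combination with coefficients in $[-2,2]$. A spanner can be computed in polynomial time.

\textbf{Cutting planes \cite{vaidya}.} Let $F$ be convex on a cube in $\R^r$, and let $0<\delta<1$. With $O(r\log(2r/\delta))$ evaluations of $F$ and its gradient, and polynomially many other operations, one finds $u$ in the cube with $F(u)-\min F\le\delta(\max F-\min F)$.

\textbf{Set disjointness \cite{ks}.} Two parties with shared randomness need $\Omega(s)$ bits to decide, with probability $2/3$, whether their subsets of $[s]$ intersect.

\subsection{Huber Loss}\label{app:huber}

We have $H(t)=t^2/2$ for $|t|\le\lambda$, and $H(t)=\lambda|t|-\lambda^2/2$ otherwise. The function $H$ is convex and $1$-smooth, and $\frac12H'(t)^2\le H(t)\le\frac12t^2$. The function $\sqrt H$ is even, vanishes at $0$, and is increasing and concave on $[0,\infty)$. Hence $H$ is admissible.

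Admissibility is preserved by composition with linear maps and, by Minkowski's inequality, by nonnegative combinations. It is also preserved by minimizing over a block of variables, as one sees by adding or scaling the minimizers. For admissible $\varphi$ and $|t_l|\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:adm}
\varphi\Big(\sum_{l=1}^kt_lx_l\Big)\le k\sum_{l=1}^k\varphi(x_l).
\end{equation}
For $|t_l|\le2$, the factor $k$ becomes $4k$.

\subsection{Normalization}\label{app:normal}

Divide $M,\lambda,\rho$ by $\rho$, and divide $U,V$ by $\sqrt\rho$. This divides $g$ by $\rho^2$, divides both $\|\nabla g\|^2$ and $\ell g_0$ by $\rho^3$, and preserves $\kappa$. We may therefore take $\rho=1$. The server learns $H(M)$ in one round.

If $H(M)\le1/2$, then $\|H'(M)\|\le1$. Convexity gives
\[
\LL(U,V)\ge H(M)-\|U\|\|V\|+\tfrac12(\|U\|^2+\|V\|^2)\ge H(M).
\]
So $U=0$ is a global minimizer, and the protocol returns it in either mode.

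If $H(M)>1/2$, take an optimal pair $U,V$. It satisfies $\|UV^T\|\le g^*$, so
\[
\sqrt{1/2}<\sqrt{H(M-UV^T)}+\sqrt{H(UV^T)}\le\sqrt{g^*}+g^*/\sqrt2 .
\]
This forces $g^*\ge1/5$, and \eqref{eq:normal} holds.

\section{Proofs}

\subsection{Deferred Proofs of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) The objective is an admissible function of the triple $(X-UV^T,U,V)$. Replacing $V$ by $V'=V+\Delta$ adds the triple $(-U\Delta^T,0,\Delta)$, whose value is at most $\frac12d^2(\|U\|_w^2+1)\le d^2(F+1)$. Hence $\sqrt{\LL(U,V')}\le\sqrt F+d\sqrt{F+1}$. Squaring gives the first claim, and minimizing over $U$ gives the second. The case of $U$ is symmetric.

(ii) For fixed $V$, the objective is a constant plus $\sum_aw_aF_a(u_a)$. Each $F_a$ is $(1+\|V\|_z^2)$-smooth, and its gradient is row $a$ of $\Gamma$. Apply the descent lemma to each row and sum.

(iii) Put $\hat V=V(U)$ and $\delta=F-g(U)$. Let $Y$ and $\hat Y$ be $H'$ applied to the residuals at $V$ and $\hat V$, and measure them in the Frobenius norm with weights $w_az_b$. Since $H$ is convex and $1$-smooth,
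\[
H(x)-H(\hat x)-H'(\hat x)(x-\hat x)\ge\tfrac12\big(H'(x)-H'(\hat x)\big)^2 .
\]
The gradient in $V$ vanishes at $\hat V$. Summing over the entries therefore gives $2\delta\ge\|Y-\hat Y\|^2+\|V-\hat V\|_z^2$. Also $\|V\|_z^2\le2F$ and $\|\hat Y\|^2\le2F$. By Cauchy--Schwarz,
\[
\|\Gamma(U,V)-\Gamma(U,\hat V)\|_w\le\|Y-\hat Y\|\,\|V\|_z+\|\hat Y\|\,\|V-\hat V\|_z\le\sqrt{2\delta}\sqrt{4F}.
\]

(iv) Apply (ii) at $\hat V$, where $\|\hat V\|_z^2\le2F$, and combine it with (iii):
\[
\|\Gamma(U,V)\|_w^2\le4(1+2F)\big(g(U)-G(\hat V)\big)+16F\big(F-g(U)\big).
\]
Both differences are nonnegative, and their sum is $F-G(\hat V)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Each phase takes $O(1)$ standard rounds, and $T_0=O(\Lambda)$. Let $L^*=UV^T$ for an optimal pair. The errors $h_j=H(M_j-L^*_j)$ sum to at most $g^*$.

Consider a phase, and add one more uniform active column $j$ to its $16r$ draws. Among the $16r+1$ corresponding columns of $L^*$, choose a basis of their span of maximum volume, breaking ties uniformly. It has at most $r$ members, so by symmetry it contains the last draw with probability at most $1/16$. Otherwise Cramer's rule expresses $L^*_j$ through at most $r$ of the earlier draws, with coefficients in $[-1,1]$.

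By Markov's inequality, the errors of all draws sum to at most $16(16r+1)g^*/n'$, except with probability $1/16$. Use the same coefficients to fit $M_j$. By \eqref{eq:adm}, with probability at least $7/8$ the fitting error is at most
\[
16(r+1)(16r+1)g^*/n'\le\gamma^*/n',\qquad\text{where }\gamma^*=544r^2g^* .
\]
The expected fraction of active columns with a larger error is thus at most $1/8$. Consequently, if $\gamma\ge\gamma^*$, the phase halves $\gamma$ with probability at least $3/4$.

Let $\gamma_t$ be the threshold after $t$ phases, and set it to $0$ once all columns have retired. Separating the cases $\gamma_t\ge\gamma^*$ and $\gamma_t<\gamma^*$ gives $\Ex\gamma_{t+1}\le\frac78\Ex\gamma_t+2\gamma^*$. Since $\gamma_0=1\le\gamma^*$, we get $\Ex\gamma_t\le16\gamma^*$ for all $t$.

The retired columns have total error at most $\sum_{t<T_0}\gamma_t$, which exceeds $\alpha g^*$ with probability at most $0.01$. If columns remain after $T_0$ phases, there were at most $\log_2n$ halvings. In that case $\gamma_{T_0}\ge2^{T_0}/n^2\ge10^6r^2g^*$, which also has probability at most $0.01$.
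\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
For a family $B$, write $\varphi(B)=\sum_{x\in B}\varphi(x)$. Let $\Phi=\sum_l\varphi(x_l)$.

(i) Remove a spanner $B_1$, then a spanner $B_2$ of the remaining vectors, and so on. If $x\in B_t$, then $\varphi(x)\le4k\varphi(B_{t'})$ for every $t'\le t$. Summing over $t'$ gives $\varphi(x)\le4k\Phi/t$. Give $x$ the score $4k/t$. Each layer has at most $k$ members, so the scores sum to at most $4k^2(1+\log n)$.

(ii) Each client $e$ peels its own vectors into layers $B_{e,t}$ and sends the layers for which $t$ is a power of two. The server forms a family $\mathcal X$ with $t$ copies of each such layer. It has at most $2kn$ members. By the argument in (i), $t\varphi(B_{e,t})$ is at most $4k^2$ times the total of $\varphi$ on client $e$. Hence $\varphi(\mathcal X)\le D\Phi$, where $D=4k^2(1+\log_2n)$.

The server applies (i) to $\mathcal X$ and returns the total score $s_{e,t}$ of the copies of $B_{e,t}$. Thus $t\varphi(B_{e,t})\le s_{e,t}D\Phi$. For $x\in B_{e,t'}$ with $t\le t'<2t$, we obtain
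\[
\varphi(x)\le4k\varphi(B_{e,t})\le\frac{4kDs_{e,t}}t\,\Phi .
\]
Take this coefficient as the score of $x$. There are at most $kt$ such vectors for each pair $(e,t)$. The scores therefore sum to at most $4k^2D\sum_{e,t}s_{e,t}=O(k^6\log^2(2kn))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $\LL_J,g_J,G_J$ refer to the weighted problem with all $m$ rows, unit row weights, and the columns $J$ with weights $z$. Write $x\preceq y$ for $x\le y+O(\eta)(y+g^*)$, with an absolute constant. By \eqref{eq:normal}, this absorbs additive errors $O(\eta)$. Put $\Lambda'=\Lambda+\log(N/\eta)$. Then $\log|\grid|=O(r\Lambda')$, and there are $e^{O(N_0r\Lambda')}$ codes.

\emph{Step 1: sensitivities.} Fix $U$ and let $f(x)=\min_v\{H(x-Uv)+\frac12\|v\|^2\}$. This function is admissible, $f\le H$, and $g(U)=\frac12\|U\|^2+\sum_jf(M_j)$. Apply the scores $\sigma_j$ to $x\mapsto f(Ax)$ and use \eqref{eq:adm} twice:
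\[
f(M_j)\le2\sigma_j\sum_lf(Ax_l)+2H(R_j)\le4\sigma_j\big(g(U)+H(R)\big)+2H(R_j).
\]

Now fix $J$ and $V\in\R^{N\times r}$, and define
\[
F_i(u)=\sum_bz_bH(M_{ij_b}-u\cdot v_b)+\tfrac12\|u\|^2,\qquad\psi_i=\min_uF_i(u).
\]
Then $G_J(V)=\frac12\|V\|_z^2+\sum_i\psi_i$. The number $\psi_i$ is the value of one admissible function at the vector $(M_{ij_b})_b$. That vector is a fixed linear image of row $i$ of $A$, plus $(R_{ij_b})_b$. The same argument gives
\[
\psi_i\le4\tau_i\Big(G_J(V)+\sum_l\omega_l\Big)+2\omega_i .
\]
For every $J$, the definition of $q$ gives $\sum_l\omega_l=\sum_bz_bH(R_{j_b})\le3H(R)\le3\alpha g^*$. We conclude that
\begin{equation}\label{eq:sens}
f(M_j)\le\beta q_j\,g(U),\qquad\psi_i\le\beta p_i\big(G_J(V)+g^*\big),
\end{equation}
where $\beta=O\big(\alpha(1+\sum_j\sigma_j+\sum_i\tau_i)\big)=O(r^8\Lambda^9)$.

\emph{Step 2: concentration.} Fix a minimizer $U^*$ of $g$. The set of all matrices $U_\theta$ does not depend on the kernel. Suppose that
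\begin{equation}\label{eq:sizes}
N\ge C\beta^2\eta^{-2}N_0r\Lambda',\qquad N_1\ge C\beta^2\eta^{-2}Nr\Lambda'
\end{equation}
for a large absolute constant $C$. By \eqref{eq:sens}, Hoeffding's inequality and a union bound, each of the following holds with probability at least $1-\eta$, the second conditionally on $J$:
\begin{align}
|g_J(U)-g(U)|&\le\eta\,g(U)&&\text{for $U=U^*$ and all $U=U_\theta$},\label{eq:cols}\\
|\hat G(V)-G_J(V)|&\le\eta\big(G_J(V)+g^*\big)&&\text{for all }V\in\grid^N.\label{eq:rows}
\end{align}

Step 3 will use $N_0=\lceil Cr^5\Lambda'^3\eta^{-8}\rceil$. The right side of the first condition in \eqref{eq:sizes} is then $O(r^{22}\Lambda^{18}\Lambda'^4\eta^{-10})$. The choice $N=\lceil C_1(r\Lambda)^{22}\eta^{-10}\rceil$ satisfies this condition for a large constant $C_1$, since $\Lambda'\le O(\Lambda)+\log C_1$. The second condition then gives the stated $N_1$.

\emph{Step 3: encoding.} Fix the kernel and the rounded matrix, which we call $V\in\grid^N$ in this step. We show that, with probability at least $1-2\eta$,
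\begin{equation}\label{eq:enc}
g_J(U_\theta)\preceq G_J(V).
\end{equation}

The function $v\mapsto H(x\cdot v)$ is admissible, and $Nz_b\le\lceil Nz_b\rceil\le2Nz_b$. Hence, for all $x\in\R^r$,
\begin{equation}\label{eq:lev}
z_bH(x\cdot v_b)\le\beta'\pi_b\sum_lz_lH(x\cdot v_l),\qquad\beta'=4\sum_ls_l=O(r^2\Lambda').
\end{equation}
Let $\bar F_i$ be $F_i$ with its sum replaced by the sum over the $N_0$ draws, using the unrounded weights $z_b/(N_0\pi_b)$. Then $\Ex\bar F_i=F_i$. Let $u_i^*$ minimize $F_i$, and let $u_i'$ be row $i$ of $U_\theta$. Put $\xi=\eta^2$. Rounding increases each weight by a factor at most $1+\xi$. Comparing $u_i'$ with $u_i^*$ and with $0$ in \eqref{eq:code} gives
\begin{equation}\label{eq:erm}
\bar F_i(u_i')\le(1+\xi)\bar F_i(u_i^*),\qquad\|u_i'\|\le\sqrt{24n\kappa}.
\end{equation}

The weights in $F_i$ and in $\bar F_i$ sum to at most $6n$, and $|H'(M_{ij}-u\cdot v)|\le\sqrt{2\kappa}+\|u\|\|v\|$. So on the ball in \eqref{eq:erm}, these functions have Lipschitz constants polynomial in $n,N,\kappa$, for every outcome of the draws. Fix a net $\mathcal N$ of the ball such that moving to a nearest net point changes each of them by at most $\eta/m$. We can take $\log|\mathcal N|=O(r\Lambda')$.

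Fix $i$ and $u\in\mathcal N$, and put
\[
h_b=H(M_{ij_b}-u\cdot v_b),\qquad h_b^*=H(M_{ij_b}-u_i^*\cdot v_b),\qquad t_b=H\big((u-u_i^*)\cdot v_b\big).
\]
Since $|\sqrt{h_b}-\sqrt{h_b^*}|\le\sqrt{t_b}$, we have
\[
|h_b-h_b^*|\le t_b+2\sqrt{h_b^*t_b}\le\xi h_b^*+2t_b/\xi .
\]
Let $d_b$ be $h_b-h_b^*$ clipped to $[-2t_b/\xi,2t_b/\xi]$. Then $|h_b-h_b^*-d_b|\le\xi h_b^*$.

Put $Q=\sum_bz_bt_b$. Since $t_b\le2h_b+2h_b^*$, we have $Q\le4F_i(u)$. By \eqref{eq:lev}, $|z_bd_b/\pi_b|\le2\beta'Q/\xi$. By Hoeffding's inequality, the sampled estimate of $\sum_bz_bd_b$ is within $\xi Q$ of this sum, except with probability $2\exp(-N_0\xi^4/(8\beta'^2))$. With our $N_0$, this holds for all $i$ and all $u\in\mathcal N$ with probability at least $1-\eta$. On that event,
\[
F_i(u)-F_i(u_i^*)\le\bar F_i(u)-\bar F_i(u_i^*)+\xi F_i(u_i^*)+\xi\bar F_i(u_i^*)+4\xi F_i(u).
\]
Take $u$ to be a net point nearest to $u_i'$ and use \eqref{eq:erm}:
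\[
(1-4\xi)\big(F_i(u_i')-\eta/m\big)\le(1+\xi)\psi_i+2\xi\bar F_i(u_i^*)+\eta/m .
\]
By Markov's inequality, $\sum_i\bar F_i(u_i^*)\le\eta^{-1}\sum_i\psi_i$ with probability at least $1-\eta$. Summing over $i$ gives $\sum_iF_i(u_i')\le(1+O(\eta))\sum_i\psi_i+O(\eta)$. Adding $\frac12\|V\|_z^2$ yields $\LL_J(U_\theta,V)\preceq G_J(V)$, which implies \eqref{eq:enc}.

\emph{Step 4: conclusion.} For (i), assume \eqref{eq:cols} and \eqref{eq:rows}, and let $V$ minimize $\LL_J(U^*,\cdot)$. Then $G_J(V)\le g_J(U^*)\le(1+\eta)g^*\le2\kappa$. So $V$ has a rounding $\tilde V\in\grid^N$ with $\|\tilde V-V\|_z\le\eta$. By \eqref{eq:rows} and Lemma~\ref{lem:basic}(i),
\[
\hat G(\tilde V)\preceq G_J(\tilde V)\preceq G_J(V)\preceq g^* .
\]

For (ii), let $\tilde V$ be the rounding of the given $V$. Apply in turn \eqref{eq:cols}, \eqref{eq:enc}, \eqref{eq:rows} and Lemma~\ref{lem:basic}(i):
\[
g(U_\theta)\preceq g_J(U_\theta)\preceq G_J(\tilde V)\preceq\hat G(\tilde V)\preceq\hat G(V).
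\]
The total failure probability is at most $4\eta$. Since $g^*\le g(U_\theta)$, the additive error $O(\eta)g^*$ can be moved to the left side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $V=V(U)$ be the minimizer in the full problem, and let $V_J$ be its sampled rows. The server does not know $V_J$; we use it only for comparison. Put
\[
F=\hat\LL(U_I,V_J),\qquad D=F-\min\{\hat G(\hat V),g_0\}\ge0 .
\]
Averaging first over $I$ and then over $J$ gives $\Ex F=g(U)$. It remains to bound $\Ex D$ from below.

Let $\hat\Gamma=\Gamma(U_I,V_J)$ in the kernel. If $F\le2g_0$, Lemma~\ref{lem:basic}(iv) gives $\|\hat\Gamma\|_w^2\le(4+32g_0)D$. If $F>2g_0$, then $D\ge F/2$, and Lemma~\ref{lem:basic}(ii) gives $\|\hat\Gamma\|_w^2\le4(1+\|V_J\|_z^2)D$. In both cases
\[
\|\hat\Gamma\|_w^2\le ZD,\qquad Z=4+32g_0+4\|V_J\|_z^2 .
\]
The variable $Z$ depends only on $J$. Since $\Ex\|V_J\|_z^2=\|V\|^2\le2g_0$, we have $\Ex Z\le40(1+g_0)$.

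Let $\Gamma_J=\Gamma(U,V_J)$ in the problem $\LL_J$. The matrix $\hat\Gamma$ consists of the rows $I$ of $\Gamma_J$, so
\[
\|\Gamma_J\|^2=\Ex\big[\|\hat\Gamma\|_w^2\mid J\big]\le Z\,\Ex[D\mid J].
\]
Moreover $\Ex\Gamma_J=\nabla g(U)$. By Jensen's inequality and Cauchy--Schwarz,
\[
\|\nabla g(U)\|^2\le\big(\Ex\|\Gamma_J\|\big)^2\le\Ex Z\cdot\Ex D\le40(1+g_0)\,\Ex D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Put $d=\eta^3/\kappa^2$. Each row problem in \eqref{eq:code} is $1$-strongly convex and has its minimizer in the cube of half-width $\sqrt{24n\kappa}$. On this cube its values are bounded by a polynomial in $n,N,\kappa$. The cutting-plane method therefore reaches objective accuracy $d^2/(2m)$ with $O(r\Lambda)$ queries. In each round the server sends the $m$ query points, and each client returns its share of the $m$ values and gradients. Strong convexity gives $\|U-U_\theta\|\le d$.

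By Lemma~\ref{lem:basic}(i) and \eqref{eq:normal}, $g(U)\le(1+18d)g(U_\theta)\le(1+\eta)g(U_\theta)$.

Suppose that $g(U_\theta)\le\kappa$, and let $V=V(U_\theta)$. Lemma~\ref{lem:basic}(i) gives $\LL(U,V)\le g(U_\theta)+O(d\kappa)$ and $g(U_\theta)\le g(U)+O(d\kappa)$. By Lemma~\ref{lem:basic}(iii), $\|\Gamma(U,V)-\nabla g(U)\|=O(\kappa\sqrt d)$. Smoothness in $U$ gives $\|\Gamma(U,V)-\nabla g(U_\theta)\|\le(1+2\kappa)d$. The sum of the two bounds is $O(\eta^{3/2})$, which is at most $\eta$ for small $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The bounds on communication and time were shown in Section~\ref{sec:complexity}. Choose $c$ small enough for the lemmas and so that $\eta\le1/(400C_0K)$. Condition on a successful coarse fit, which has probability at least $0.98$.

(a) Both parts of Lemma~\ref{lem:lift} hold with probability at least $1-6\eta$. Then the search finds $V$ with $\hat G(V)\le(1+C_0\eta)g^*\le2\kappa$. With Lemma~\ref{lem:decode} we get
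\[
g(U)\le(1+\eta)(1+C_0\eta)^2g^*\le(1+\eps)g^* .
\]

(b) If $g_0\ge g(0)$, the output $0$ is correct because $\nabla g(0)=0$. So assume $g_0<g(0)\le\kappa$. As an $m\times r$ matrix, $U^{(t)}$ is determined by $M$, the start, the kernels before step $t$ and their encodings. Kernel $t$ is independent of it.

Call step $t$ \emph{bad} if it produces a code with $g(U_\theta)>(1+C_0\eta)\hat G_t(V^{(t)})$. By Lemma~\ref{lem:lift}(ii), the probability that some step is bad is at most $4\eta K\le0.01$. If step $t$ is not bad, then in both branches of the algorithm
\[
g(U^{(t+1)})\le g_0,\qquad g(U^{(t+1)})\le(1+C_0\eta)^2\min\{\hat G_t(V^{(t)}),g_0\}.
\]
Let $\mathbf 1_t$ indicate that no step before $t$ is bad. Apply Lemma~\ref{lem:descent} conditionally on the earlier steps:
\[
\Ex\big[\mathbf 1_{t+1}g(U^{(t+1)})\big]\le\Ex\big[\mathbf 1_tg(U^{(t)})\big]-\frac{\Ex\big[\mathbf 1_t\|\nabla g(U^{(t)})\|^2\big]}{40\ell}+3C_0\eta g_0 .
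\]
Here $\ell=1+g_0$ by the normalization. Summing over $t$ gives
\[
\frac1K\sum_{t=0}^{K-1}\Ex\big[\mathbf 1_t\|\nabla g(U^{(t)})\|^2\big]\le40\ell g_0\Big(\frac1K+3C_0\eta\Big)\le\frac{\eps\ell g_0}{400}.
\]
By Markov's inequality, with probability at least $0.98$ no step is bad and the selected index $t$ satisfies $\|\nabla g(U^{(t)})\|^2\le\eps\ell g_0/4$.

If $U^{(t)}$ is the start $U^{(0)}$, we are done. Otherwise it is stored as a code and $g(U^{(t)})\le g_0/(1+C_0\eta)$. Lemma~\ref{lem:decode} then gives $g(U)\le g_0$ and
\[
\|\nabla g(U)\|^2\le\eps\ell g_0/2+2\eta^2\le\eps\ell g_0 ,
\]
since $\ell g_0\ge1/5$. In both modes the total failure probability is below $0.1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $s=\lfloor(41\cdot4096\,\eps)^{-1/2}\rfloor$. We may assume that $s\ge4$. The two clients hold sets $X,Y\subseteq[s]$. Put
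\[
B=4096s^3,\qquad\lambda=1,\qquad\rho=\frac1{600B},\qquad t_a=\frac18+\frac a{4s}\quad(a\in[s]).
\]

\emph{The instance.} On $[0,1/2]$, the function $\chi(t)=-1/(1+t^2)$ satisfies $0\le\chi'\le1$ and $\chi''\ge1/4$. Let $\chi_X$ be its piecewise linear interpolant with knots $0$, $1/2$ and $t_a$ for $a\in X$. Strong convexity gives
\begin{equation}\label{eq:interp}
\chi_X(t)-\chi(t)\ge\tfrac18\operatorname{dist}(t,\text{knots of }\chi_X)^2 .
\end{equation}
Let $c_a$ be half the jump in slope of $\chi_X$ at $t_a$, so that $c_a=0$ for $a\notin X$. Let $c_0$ be the mean of the first and last slopes, and set $t_0=0$. Then $c_a\ge0$ and $\sum_{a=0}^sc_a\le1$. On $[0,1/2]$,
\[
\sum_{a=0}^sc_a|t-t_a|=\chi_X(t)+k_X
\]
for a constant $k_X$. Evaluating at $0$ shows that $1\le k_X\le3/2$.

The first client takes the $s+1$ columns $Bc_a(-t_a,1)^T$. The second client does the same for $Y$. The first client also takes $100B(-\frac1{16},1)^T$ and $100B(-\frac7{16},1)^T$. Call these $2s+4$ columns \emph{large}. Finally, the first client takes $4B$ copies of $(1,0)^T$. We have $n=O(B)$, $\|M\|_1\le257B$ and $\kappa=O(B^3)$.

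\emph{The cost of a direction.} The columns of a matrix of rank at most one are orthogonal to some $\nu=(1,t)$ or $\nu=(t,1)$ with $|t|\le1$. The least Huber error in fitting a column $x$ by a vector orthogonal to $\nu$ is $\min\{H(y):\nu\cdot y=\nu\cdot x\}$. This lies in $[\,|\nu\cdot x|-1,\ |\nu\cdot x|\,]$. For $x=(1,0)^T$ it equals $\nu_1^2/(2\|\nu\|^2)$, because the Euclidean minimizer lies in the quadratic region of $H$. The least total error for $\nu$ therefore lies in $[BQ(\nu)-2s-4,\ BQ(\nu)]$, where
\[
Q(\nu)=\frac1B\sum_{x\text{ large}}|\nu\cdot x|+\frac{2\nu_1^2}{\|\nu\|^2}.
\]

Put $Q_0=37.5+k_X+k_Y\le40.5$. For $\nu=(1,t)$ with $t\in[0,1/2]$,
\[
Q(\nu)=Q_0+(\chi_X-\chi)(t)+(\chi_Y-\chi)(t)+200\operatorname{dist}\big(t,[\tfrac1{16},\tfrac7{16}]\big).
\]
For every other $\nu$, the two columns with the factor $100B$ already give $Q(\nu)\ge50$.

\emph{The gap.} If $a\in X\cap Y$, then $Q(1,t_a)=Q_0$. The best fit $L$ for this direction has $H(M-L)\le H(M)$, so $\|L\|\le\|L\|_1\le2\|M\|_1+n\le600B$. A balanced factorization of $L$ has penalty $\rho\|L\|\le1$. Hence $g^*\le BQ_0+1\le41B$, and a successful output satisfies
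\[
g(U)\le BQ_0+1+41\eps B\le BQ_0+s+1 .
\]

If $X\cap Y=\emptyset$, every $t\in[\frac1{32},\frac{15}{32}]$ is at distance at least $1/(8s)$ from one of the two sets of knots. By \eqref{eq:interp}, $Q\ge Q_0+1/(512s^2)$ there. For all other directions, the two columns with the factor $100B$ give a larger excess. Every $U$ therefore satisfies
\[
g(U)\ge BQ_0+8s-2s-4\ge BQ_0+5s .
\]

\emph{The reduction.} The two parties run the protocol with shared randomness and send each other the messages of their clients. Both can then simulate the server, so both learn $U$. The second party computes the contribution of its columns to $g(U)$ and subtracts $Bk_Y$. It caps the result at $100B$, rounds it to an integer, and sends it using $O(\log s)$ bits. The first party now either knows $g(U)-BQ_0$ to within $1$, or knows that it exceeds $5s$. This decides disjointness with probability at least $2/3$. Hence the protocol uses $\Omega(s)=\Omega(\eps^{-1/2})$ bits.
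\end{proof}

\end{document}
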